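# Exact Minimax Risk for Causal Effects with Endogenous Exposures and Light-Tailed Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Miao (2024) showed that extreme quantiles identify the effect of an endogenous exposure when the error is light-tailed and satisfies a density-ratio bound. We determine how accurately this effect can be estimated. The error is the sum of an independent noise and an endogenous part whose conditional laws agree within a factor $\Gamma$ across exposure levels. The structural function is Hölder continuous and the design is regular. If the endogenous part is bounded by $B$ and there is no noise, the minimax absolute error is asymptotically $B\log\Gamma/\log n$. With noise it is
$$c\,B\log\Gamma\,\frac{\log\log n}{\log n},$$
where $c=2/\pi$ for normal noise, $c=4/\pi$ for unknown sub-Gaussian noise, and $c=8/\pi$ for unknown noise restricted only in scale. We also find the constants under Weibull-type tail bounds, apart from one boundary case. An average of extreme quantile contrasts is exactly optimal without noise. With normal noise, no such average with nonrandom weights has worst-case error of smaller order than $(\log n)^{-1/2}$.

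## 1 Introduction

An exposure is endogenous when it depends on the error in the outcome equation. The usual remedies require an instrument or a negative control. Wang and Miao (2024) found one that requires neither. Suppose the error is light-tailed and its conditional density given the exposure stays within constant factors of its marginal density. Then the difference between two extreme conditional quantiles of the outcome converges to the causal effect. They prove that extreme quantile regression is consistent. In linear models they also obtain a convergence rate, under a further condition that makes the remaining bias negligible. They leave the optimal estimation strategy open.

This paper finds the minimax risk, including its constant, under quantitative versions of their two assumptions. We treat a general endogenous error, and also the structure used in their simulations, where the error is a confounding term plus independent noise. The rates are logarithmic, so the constants determine the exponent of the required sample size. For example, with a bounded confounding term, the accuracy available from $n$ observations under normal noise requires $n^{2+o(1)}$ observations if the noise is only known to be sub-Gaussian. It requires $n^{4+o(1)}$ if the noise may be heavy-tailed. Not knowing the variance of a normal noise costs nothing to first order.

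The results also show how far extreme quantiles can take us. For a general error, averaging quantile contrasts over a logarithmic range of levels attains the exact constant, without knowledge of any model parameter. For a bounded confounding term plus normal noise, every average with nonrandom weights has worst-case error of order at least $(\log n)^{-1/2}$. The optimal error is almost the square of this.

Section 2 states the minimax theorem and describes the least favourable distributions. Section 3 gives the estimators and treats confidence intervals and linear models. Proofs are in the Appendix.

## 2 Minimax Risk with Light-Tailed Confounding

We observe $n$ independent copies of $(X,Y)$, where $X$ has support $\mathcal X\subset\mathbb R^d$ and
$$Y=f_0(X)+\epsilon,\qquad \epsilon=W+\eta,\qquad \eta\perp\!\!\!\perp(X,W).\tag{1}$$
The target is $\theta=f_0(x_1)-f_0(x_0)$ for two distinct points $x_0,x_1\in\mathcal X$. The case $\eta=0$ places no structure on the error. Fix $\Gamma>1$, $B>0$ and $a\in(1,\infty]$, with the convention $1/\infty=0$.

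**Assumption 1 (Overlap).** For all $x,x'\in\mathcal X$, $\;P(W\in\cdot\mid X=x)\le\Gamma\,P(W\in\cdot\mid X=x')$.

**Assumption 2 (Tail bound).** For all $x\in\mathcal X$ and $t>0$, $\;P(|W|>t\mid X=x)\le2\exp\{-(t/B)^a\}$. For $a=\infty$ this means $|W|\le B$.

Assumption 1 implies the uniform density-ratio bound in Assumption 3 of Wang and Miao. When $\eta=0$ the two are equivalent up to the value of the constant. Assumption 2 is a two-sided, quantitative counterpart of their light-tailedness assumption, which by itself does not restrict the scale of the error.

**Condition 1.** The law of $X$ is fixed, and $\liminf_{h\to0}h^{-d}P(|X-x|\le h)>0$ for each $x\in\mathcal X$. For fixed $C_f>0$ and $s\in(0,1]$, we have $|f_0|\le C_f$ and $|f_0(x)-f_0(x')|\le C_f|x-x'|^s$.

This condition allows discrete and continuous exposures.

**Example 1 (Unmeasured confounder).** Let $W$ be a function of a confounder $U$ with finitely many values, and suppose that $P(U=u\mid X=x)$ is bounded away from zero. Then Assumptions 1 and 2 hold with $a=\infty$. The main simulation designs of Wang and Miao, with normal and with Student noise, have this form on every bounded range of the exposure.

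Fix $\sigma>0$. Each of the following models consists of all structures (1) that satisfy Assumptions 1–2, Condition 1 and the stated restriction on the noise.

- $\mathcal M_0$: $\eta=0$.
- $\mathcal M_N$: $\eta$ is centred normal with variance at most $\sigma^2$.
- $\mathcal M_S$: $E\exp(\eta^2/\sigma^2)\le2$.
- $\mathcal M_A$: $P(|\eta|\le\sigma)\ge3/4$.

Put $L_n=\log n/\log\log n$ and
$$r_n=B\log\Gamma\;\Lambda_n^{1/a-1},$$
with $\Lambda_n$ given in Table 1.

**Table 1.**

| Row | Model | Tail exponent | $\Lambda_n$ | $r_n/(B\log\Gamma)$ for $a=\infty$ |
|---|---|---|---|---|
| 1 | $\mathcal M_0$ | $1<a\le\infty$ | $\log n$ | $1/\log n$ |
| 2 | $\mathcal M_N$ or $\mathcal M_S$ | $1<a<2$ | $\log n$ | not applicable |
| 3 | $\mathcal M_N$ | $2<a\le\infty$ | $\pi L_n/\{2(1-2/a)\}$ | $2/(\pi L_n)$ |
| 4 | $\mathcal M_S$ | $2<a\le\infty$ | $\pi L_n/\{4(1-2/a)\}$ | $4/(\pi L_n)$ |
| 5 | $\mathcal M_A$ | $1<a\le\infty$ | $\pi L_n/\{8(1-1/a)\}$ | $8/(\pi L_n)$ |

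Our lower bound says that the data cannot always reveal the sign of an effect slightly smaller than $r_n$.

**Proposition 1.** Fix a row of Table 1 and $\gamma\in(0,1)$. For all large $n$, the model contains two structures with effects $\theta_n\ge(1-\gamma)r_n$ and $-\theta_n$, such that the total variation distance between the laws of their samples tends to zero. In rows 1–4, both structures satisfy Assumptions 1 and 3 of Wang and Miao.

The estimators of Section 3 match this bound.

**Theorem 1.** In every row of Table 1,
$$\inf_{\hat\theta}\ \sup_{\mathcal M}\ E|\hat\theta-\theta|=\{1+o(1)\}\,r_n .$$
The same holds if we also require $E\epsilon=0$, or if the noise variance in $\mathcal M_N$ is known to equal $\sigma^2$.

To first order, the risk does not depend on the noise level, the dimension of the exposure or the smoothness of $f_0$.

The constants are easiest to understand when $|W|\le1$. Shifting a Laplace density of rate $\lambda$ by $t$ changes it by a factor of at most $e^{\lambda|t|}$. An effect of size $\log\Gamma/\lambda$ can therefore be attributed to confounding. The density must be truncated at $\pm1$, however, and the question is how small $\lambda$ can be before the data reveal the truncation. Without noise the answer is $\lambda=\log n$.

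With normal noise, the data reveal only about $k=L_n$ moments of $W$. A polynomial of degree $k$ multiplied by $e^{-\lambda|y|}$ attains its largest modulus in $|y|\le\pi k/(2\lambda)$. This lets us repair the first $k$ moments after truncation as soon as $\lambda>\pi k/2$, which gives the constant $2/\pi$. If the noise law is unknown, the confounding term of each structure can be hidden in the noise of the other, which doubles the available range. If the noise may also be heavy-tailed, the number of visible moments is halved.

The next lemma makes this precise. Let $S_t$ translate a measure by $t$. Write $\nu\equiv_k\nu'$ if two signed measures have the same moments of orders $0,\dots,k$.

**Lemma 1.** Fix $\gamma\in(0,1/4)$ and $J\in\{1,2\}$. Put
$$\delta=\frac{(1-\gamma)\log\Gamma}{(1+\gamma)\Lambda},\qquad k=\lfloor2J\Lambda/\pi\rfloor .$$
For all large $\Lambda$ there are measurable families of probability densities $(\mu_t)$ and $(\mu_t')$, $0\le t\le\delta$, supported in $[-1-\gamma,1+\gamma]$ and with $\mu_0,\mu_0'$ symmetric, such that:

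(a) two densities in the same family differ by a factor of at most $\Gamma$;

(b) each density gives mass at most $Ce^{-\Lambda u}$ to $\{|y|>u\}$, for all $u>0$, with $C$ independent of $\Lambda$;

(c) if $J=1$, then $S_t\mu_t\equiv_k\mu_0\equiv_kS_{-t}\mu_t'$; if $J=2$, then $S_t\mu_t*\mu_0'\equiv_kS_{-t}\mu_t'*\mu_0$.

Extremes have also been used for identification by D'Haultfœuille and Maurel (2013) and, with heavy tails, by Bodik and Thams (2026). The closest minimax result is that of Ma et al. (2024). They estimate a normal mean from a density known up to bounded factors and obtain the order $(\log n)^{-1/2}$. Verchand et al. (2026) and Diakonikolas et al. (2026) study high-dimensional versions. Those results use a known base density, whereas our error law is unknown.

Powers of $L_n^{-1}$ are familiar in deconvolution, with normal noise (Wu and Yang, 2020) and with unknown noise (Gassiat et al., 2022; Capitao-Miniconi et al., 2024). Goldenshluger and Tsybakov (2004) study an endpoint observed with noise. Exact constants are known for some problems of mixing density estimation (Roueff and Rydén, 2005; Butucea and Tsybakov, 2008). These works do not involve an overlap constraint. Moreover, in $\mathcal M_S$ and $\mathcal M_A$ the mixing laws themselves are not identified.

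Lower bounds by moment matching follow Lepski et al. (1999) and Wu and Yang (2020). Diakonikolas et al. (2026) repair moments by a polynomial correction under a density-ratio bound. The number $\pi/2$ enters our argument through the weighted polynomial theory of Mhaskar and Saff (1984).

## 3 Estimation and Inference

### 3.1 Nonparametric Estimation

Let $h_n=\exp\{-(\log\log n)^2\}$. For $j=0,1$, group $j$ consists of the observations with $|X_i-x_j|\le h_n$. All estimators are set to zero if a group is empty. Let $\hat q_j$ be the left-continuous sample quantile function of the outcomes in group $j$. For a probability measure $\Pi$ on $(0,1)$, define
$$\hat\theta_\Pi=\int\{\hat q_1(p)-\hat q_0(p)\}\,\Pi(dp).$$
For a binary exposure, a point mass at $1-\tau$ gives the estimator of Wang and Miao. We instead let $\Pi_n$ have density proportional to $1/\min(p,1-p)$ on the set
$$\tau_0\le\min(p,1-p)\le\tau_1,\qquad \tau_0=n^{-1}e^{\sqrt{\log n}},\quad\tau_1=1/\log n .$$
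Confounding moves a tail probability by at most $\log\Gamma$ on the logarithmic scale, so the biases at different levels telescope in this average. The resulting estimator is optimal in rows 1–2. In the normal model of row 3, however, no choice of $\Pi$ reaches even the optimal order.

**Proposition 2.** Let $X\sim\mathrm{Bernoulli}(1/2)$, $\eta\sim N(0,\sigma^2)$ and $W=\pm B/2$, with
$$P(W=B/2\mid X=1)=P(W=-B/2\mid X=0)=\Gamma/(1+\Gamma).$$
Take $x_j=j$. For every sequence of nonrandom probability measures $\Pi$ and every $\gamma>0$,
$$\liminf_{n\to\infty}P\Big\{\hat\theta_\Pi-\theta\ge(1-\gamma)\frac{\sigma\log\Gamma}{\sqrt{2\log n}}\Big\}\ge\frac12 .$$

For rows 3–5 we use transforms. Let $z_n=\sqrt{L_n}$ in rows 3–4 and $z_n=\mathrm i/\sigma$ in row 5. Put
$$\|H\|_n=\frac1\pi\int_0^\pi|H(z_n\cos\psi)|\,d\psi,\qquad \varepsilon_n=n^{-1/2}\exp\Big(\frac{\log n}{\sqrt{\log\log n}}\Big).$$
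For a structure in the model, let $M_j(z)=E(e^{zY}\mid|X-x_j|\le h_n)$. The estimator is constructed as follows.

- Compute the average $\hat M_j(z)$ of $e^{zY_i}$ over group $j$.
- Call a structure in the model *feasible* if $\|M_j-\hat M_j\|_n<\varepsilon_n$ for $j=0,1$.
- Let $\tilde\theta$ be the midpoint of the infimum and supremum of $\theta$ over feasible structures, or zero if there are none.

The estimator is measurable because a countable dense set of triples $(M_0,M_1,\theta)$ gives the same infimum and supremum. Its error is controlled by a modulus of continuity, in the spirit of Donoho and Liu (1991).

**Theorem 2.** Let $\hat\theta=\hat\theta_{\Pi_n}$ in rows 1–2 and $\hat\theta=\tilde\theta$ in rows 3–5. For every $\gamma>0$,
$$\sup_{\mathcal M}P\{|\hat\theta-\theta|>(1+\gamma)r_n\}=o(r_n).$$

To remove an unknown noise we cross-multiply transforms, as in blind channel identification (Xu et al., 1995). We then use analytic continuation, as do Gassiat et al. (2022). The sharp constant comes from the following converse to Lemma 1.

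**Lemma 2.** Fix $G>1$, $C_0>0$, $\gamma\in(0,1/4)$ and $\kappa\in(0,1)$. For all large $\Lambda$ there are polynomials $\varphi_+,\varphi_-$ of degree at most $2\Lambda/\pi$ with the following properties.

(a) On $\mathbb R$, $\varphi_\pm\ge e^{-\Lambda}$ and $|\varphi_\pm'|\le\Lambda\varphi_\pm$. The absolute values of their coefficients sum to at most $e^{C\Lambda}$, with $C$ independent of $\Lambda$.

(b) Suppose that a number $D\in[-C_0,C_0]$ and a random variable $V$ satisfy
$$E\big[e^{\Lambda(|V|+|D|)}1\{|V|>1\}\big]\le e^{-\kappa\Lambda},\qquad G^{-1}\le\frac{E\varphi_\pm(V+D)}{E\varphi_\pm(V)}\le G\tag{2}$$
for both signs. Then $|D|\le\log G/\{(1-2\gamma)\Lambda\}$.

The same degree $2\Lambda/\pi$ appears in both lemmas. This is why the upper and lower bounds meet.

### 3.2 Inference and Linear Models

By Theorem 2, the interval $\hat\theta\pm(1+\gamma)r_n$ has coverage tending to one uniformly over the model. Conversely, consider any interval with asymptotic uniform coverage $1-\alpha>1/2$. Under either structure in Proposition 1, it contains both $\theta_n$ and $-\theta_n$ with probability at least $1-2\alpha-o(1)$. The shortest length that can be guaranteed is therefore $\{2+o(1)\}r_n$.

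Linearity does not improve the order of the risk.

**Theorem 3.** Suppose that $\mathcal X$ contains the unit sphere of $\mathbb R^d$ and lies in the closed unit ball. Restrict the model to functions $f_0(x)=\alpha_0+x^{\mathrm T}\theta_0$. In rows 1–3 for every fixed $d$, and in all rows for $d=1$,
$$\inf_{\hat\theta}\ \sup\ E|\hat\theta-\theta_0|=\{1+o(1)\}\sqrt{\frac d{2d+2}}\;r_n ,$$
where $|\cdot|$ is the Euclidean norm.

Theorem 3 of Wang and Miao permits polynomial rates under their additional bias restriction, Condition 5. Our result shows that no estimator achieves such rates uniformly under overlap and a tail bound alone, even for a linear model with bounded errors.

## 4 Discussion

When nothing is known about the composition of the error, the extremes carry all the first-order minimax information, provided that they are averaged over many levels. When the confounding term has lighter tails than an independent normal noise, the extremes mostly reflect the noise. Polynomials of growing degree then do much better.

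The results have three limitations. First, we have not determined the constant for $a=2$ in $\mathcal M_N$ and $\mathcal M_S$, where the two parts of the error have comparable tails. Second, $\tilde\theta$ uses the constants of the model and serves only to show that the lower bound is attained; we give no efficient algorithm for it. Third, the statements are asymptotic and concern the worst case. They do not rank the estimators at moderate sample sizes, and faster rates may be possible in smaller models.

# Appendix

## A Preliminaries

After dividing $Y$ by $B$, we may assume $B=1$. Positive constants $c,C$ may depend on all fixed parameters, including $\gamma$. They do not depend on $n$, on $\Lambda$ or on the structure. In rows 3, 4 and 5 respectively, put
$$(J,\beta)=(1,\tfrac12-\tfrac1a),\qquad(2,\tfrac12-\tfrac1a),\qquad(2,1-\tfrac1a).$$
With $K=L_n/(2\beta)$, these rows have $\Lambda_n=\pi K/(2J)$.

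We use two classical facts. Let $\Upsilon=U_1\cos(\pi U_2)$, where $U_1,U_2$ are independent and uniform on $(0,1)$. This is an Ullman distribution, with density $\pi^{-1}\operatorname{arccosh}(1/|y|)$ on $[-1,1]$. The first fact is
$$E\frac1{z-\Upsilon}=\arcsin(1/z),\qquad z\in\mathbb C\setminus[-1,1].\tag{3}$$
Both sides equal $\int_0^1(z^2-t^2)^{-1/2}dt$ for real $z>1$, and both are analytic. The function $\operatorname{Re}\arcsin$ is continuous on $\mathbb C$. It equals $\pm\pi/2$ on the cuts $\pm[1,\infty)$ and has modulus less than $\pi/2$ elsewhere.

The second fact is due to Mhaskar and Saff (1984). For every polynomial $p$ of degree at most $2\Lambda r/\pi$,
$$\sup_{y\in\mathbb R}|p(y)|e^{-\Lambda|y|}=\sup_{|y|\le r}|p(y)|e^{-\Lambda|y|}.\tag{4}$$
To check the constant, rescale to $r=1$ and let $U(z)=E\log|z-\Upsilon|$, a continuous function. By (3), $U(y)-U(0)$ equals $\pi|y|/2$ on $[-1,1]$ and is at most $\pi|y|/2$ on the rest of the real line. The function $\log|p|-(2\Lambda/\pi)U$ is subharmonic off $[-1,1]$ and bounded above near infinity. The maximum principle gives (4).

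## B Proofs

### B.1 Proof of Lemma 1

Let $w(y)=e^{-\Lambda|y|}$, $w_r=w1_{[-r,r]}$ and $M=\Lambda^4$. For a signed measure $\nu$, put $\|\nu\|=\int e^{\Lambda|y|}\,|\nu|(dy)$. This norm is submultiplicative under convolution, and $\|w_1\|=2$. Convolution with a measure of finite norm preserves $\equiv_k$.

*Step 1: repairing moments.* We construct a linear map $\mathcal T$ such that
$$\mathcal T\nu\equiv_k\nu,\qquad|\mathcal T\nu|\le M\|\nu\|\,w_J.\tag{5}$$
Let $\deg p\le k$. On an interval $I$ of length $1/\Lambda$, expansion in Legendre polynomials gives $\sup_Ip^2\le(k+1)^2\Lambda\int_Ip^2$. The weight $w$ varies on $I$ by a factor of at most $e$. Together with (4) for $r=J$, this gives
$$\|pw\|_\infty^2\le M\int p^2w_J^2$$
for large $\Lambda$.

Let $q$ be the polynomial of degree at most $k$ with $\int pq\,w_J^2=\int p\,d\nu$ for all such $p$. Then
$$\|qw\|_\infty^2\le M\int q\,d\nu\le M\|\nu\|\,\|qw\|_\infty .$$
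Hence $\mathcal T\nu=qw_J^2$ satisfies (5).

*Step 2: sharing the repair between two factors.* Write $[y]$ for the unit mass at $y$, and put
$$A=[0]+\frac{w_1}{16M},\qquad A_1=e^{-\Lambda}([1]+[-1]),\qquad A'=A+A_1 .$$
Suppose that $J=2$. We claim that there are functions $u,v$, linear in $\nu$, with
$$u*A_1+v*A\equiv_k\nu,\qquad|u|,|v|\le4M\|\nu\|w_1.\tag{6}$$
Let $h=\mathcal T\nu$ and define
$$u_0(y)=e^\Lambda h(y+\operatorname{sign}y)1\{|y|\le1\},\qquad v_0=h-u_0*A_1 .$$
By (5), $|u_0|\le M\|\nu\|w_1$. Almost everywhere, $u_0*A_1$ equals $h$ outside $[-1,1]$ and has modulus at most $M\|\nu\|e^{-\Lambda}$ inside. Hence $|v_0|\le2M\|\nu\|w_1$. Moreover,
$$u_0*A_1+v_0*A\equiv_k\nu-\nu_1,\qquad\nu_1=-\frac{v_0*w_1}{16M},\qquad\|\nu_1\|\le\tfrac12\|\nu\|.$$
Repeating the construction with $\nu_1$ and summing the geometric series proves (6).

*Step 3: the families.* Let $\ell$ be the Laplace density of rate $(1+\gamma)\Lambda$. For $|t|\le\delta$, put $g_t(y)=\ell(y+t)1\{|y|\le\gamma\}$. Since $\Lambda\delta$ is constant,
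$$\|g_t\|\le C,\qquad\|S_tg_t-\ell\|\le Ce^{-\gamma^2\Lambda},\qquad g_t\le\Gamma^{1-\gamma}g_{t'}\quad\text{if }|t-t'|\le\delta.\tag{7}$$

If $J=1$, define
$$m_t=g_t*A+S_{-t}\mathcal T\{(g_0-S_tg_t)*A\},\qquad m_t'(y)=m_t(-y).$$
Then $S_tm_t\equiv_km_0\equiv_kS_{-t}m_t'$, because $m_0=g_0*A$ is symmetric.

If $J=2$, let $u_t,v_t$ solve (6) for $\nu=(S_{-t}g_{-t}-S_tg_t)*A*A'$. Define
$$m_t=g_t*A+S_{-t}u_t,\qquad m_t'=g_{-t}*A'+S_t(u_t-v_t).$$
Then
$$S_tm_t*A'-S_{-t}m_t'*A=-\nu+u_t*A_1+v_t*A\equiv_k0 .$$
The corrections vanish at $t=0$, so $m_0=g_0*A$ and $m_0'=g_0*A'$. Convolving the last display with $g_0$ gives $S_tm_t*m_0'\equiv_kS_{-t}m_t'*m_0$.

In both cases, (5)–(7) bound each correction term by $CMe^{-\gamma^2\Lambda}w_{1+\delta}$. The main terms satisfy
$$g_{\pm t}*A'\ge g_{\pm t}*A\ge\frac{g_{\pm t}*w_1}{16M}\ge\frac cM\,w_{1+\delta}.$$
For the last inequality at $y\ge0$, restrict the integral $\int g_{\pm t}(z)w_1(y-z)\,dz$ to $z\in[\delta,\delta+1/\Lambda]$. The case $y<0$ is symmetric.

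Thus $m_t$ and $m_t'$ equal their main terms times $1+o(1)$, uniformly in $t$ and $y$. In particular, they are nonnegative and have mass $1+o(1)$. Normalize them to obtain $\mu_t$ and $\mu_t'$. Properties (a) and (b) follow from (7) and $\|A\|+\|A'\|\le C$. Normalization preserves the moment identities, because the two sides of each have equal mass. This proves (c). Measurability in $t$ follows because the corrections are bounded linear functions of measures that vary continuously with $t$. ∎

### B.2 Proof of Proposition 1

Take a small $\gamma$, and put $\Lambda=(1+\gamma)\Lambda_n$ and $R=\Lambda^{1/a}/(1+2\gamma)$. In rows 3–5, use the families of Lemma 1, for which $k=\lfloor(1+\gamma)K\rfloor$.

In rows 1–2, keep the same formula for $\delta$ and take $\mu_t(y)\propto e^{-\Lambda|y+t|}1\{|y|\le1\}$ and $\mu_t'(y)=\mu_t(-y)$. These families satisfy (a) and (b). Both $S_t\mu_t$ and $S_{-t}\mu_t'$ are within $Ce^{-\Lambda}=o(1/n)$ of $\mu_0$ in total variation.

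*The two structures.* Fix a Lipschitz function $\psi:\mathbb R^d\to[0,1]$ with $\psi(x_j)=j$, and let $t(x)=\delta\psi(x)$. Take
$$f_0(x)=Rt(x),\qquad W/R\mid X=x\ \sim\ \mu_{t(x)}$$
in the first structure, and
$$f_0(x)=-Rt(x),\qquad W/R\mid X=x\ \sim\ \mu'_{t(x)}$$
in the second. The effects are $\pm R\delta$. The ratio $R\delta/r_n$ does not depend on $n$ and tends to one as $\gamma\to0$.

Condition 1 holds for large $n$, and (a) gives Assumption 1. We have $|W|\le\Lambda^{1/a}$, which is Assumption 2 when $a=\infty$. For $a<\infty$ and $u\le\Lambda^{1/a}$, property (b) gives
$$P(|W|>u\mid X)\le Ce^{-\Lambda u/R}\le C\exp(-u^a-2\gamma\Lambda^{1-1/a}u).$$
For large $n$, this is at most $2e^{-u^a}$ whenever $u^a\ge\log2$. For smaller $u$, Assumption 2 is trivial.

*The noise.* In $\mathcal M_N$ take $\eta\sim N(0,\sigma^2)$. For $\mathcal M_S$ in row 2, take $\eta\sim N(0,\sigma^2/9)$. Adding a common noise cannot increase total variation, so the two samples are asymptotically indistinguishable in rows 1–2.

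In rows 4–5 take $\eta=RV_0+Z$, with independent terms. Here $V_0\sim\mu_0'$ in the first structure and $V_0\sim\mu_0$ in the second.

In row 4, let $Z\sim N(0,\sigma^2/9)$. Since $|V_0|\le2$, property (b) gives $P(|RV_0|>u)\le C\exp\{-\Lambda u^2/(2R^2)\}$. Also $\Lambda/R^2\to\infty$, because $a>2$. Therefore
$$Ee^{\eta^2/\sigma^2}\le Ee^{2R^2V_0^2/\sigma^2}\,Ee^{2Z^2/\sigma^2}\to3/\sqrt5<2 .$$

In row 5, let $Z$ have density
$$\zeta(y)\propto\operatorname{sinc}^4(by-\pi/4)+\operatorname{sinc}^4(by+\pi/4),\qquad\operatorname{sinc}y=\frac{\sin y}y,$$
where $b$ is a constant so large that $P(|Z|\le\sigma/2)\ge7/8$. Since $RV_0\to0$ in probability, the noise is admissible for large $n$.

*Indistinguishability in rows 3–5.* By (c), the two conditional densities of $Y$ given $X=x$ have the form $p=\nu*\zeta$ and $p'=\nu'*\zeta$. Here $\nu\equiv_k\nu'$ are probability measures on $[-3R,3R]$, and $\zeta$ is a fixed normal density in rows 3–4.

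In the normal case, translate and rescale so that $\nu$ has mean zero and $\zeta$ is standard. Jensen's inequality gives $p\ge e^{-CR^2}\zeta$. The Hermite expansion then gives
$$\int\frac{(p-p')^2}p\le e^{CR^2}\sum_{j>k}\frac{\{\int y^j\,d(\nu-\nu')\}^2}{j!}\le Ce^{CR^2}\frac{(CR^2)^{k+1}}{(k+1)!}.$$

In row 5, $\sin^4+\cos^4\ge1/2$ gives $\zeta(y)\ge c(1+|y|)^{-4}$. For complex $z$ we have $|\zeta(z)|\le Ce^{C|\operatorname{Im}z|}(1+|z|)^{-4}$. Cauchy's estimate on circles of radius $j$ yields $|\zeta^{(j)}(y)|\le C^j(1+|y|)^{-4}$ for $j\ge1$. By Taylor's formula and moment matching,
$$|p(y)-p'(y)|\le\frac{(CR)^{k+1}(1+3R)^4}{(k+1)!\,(1+|y|)^4},\qquad p(y)\ge\frac c{(1+3R)^4(1+|y|)^4}.$$

In each case $R\asymp k^{1/a}$. Hence, uniformly in $x$,
$$\int\frac{(p-p')^2}p\le\exp\{-(2\beta+o(1))k\log k\}=n^{-1-\gamma+o(1)}.\tag{8}$$
The $\chi^2$ divergence between the two samples therefore tends to zero, and so does their total variation distance.

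In rows 1–4, each error is bounded, or is a bounded variable plus an independent normal variable. Such errors are light-tailed in the sense of Wang and Miao, and (a) gives their density-ratio bound.

Finally, all the noises above are symmetric and integrable, and $EW=O(R/\Lambda)$. Moving $EW$ into $f_0$ preserves (a), (b) and $|W|\le\Lambda^{1/a}$. We may therefore also arrange that $E\epsilon=0$. ∎

### B.3 Proof of Theorem 1

For the two structures in Proposition 1, the sum of the risks of any estimator is at least $2\theta_n\{1-o(1)\}$. This gives the lower bound, including both variants. For the upper bound, truncate the estimator in Theorem 2 to $[-2C_f,2C_f]$. Its risk is at most $(1+\gamma)r_n+o(r_n)$ for every $\gamma>0$. ∎

### B.4 Proof of Proposition 2

By equivariance, take $f_0=0$. Let $F_j$ and $q_j$ be the distribution and quantile functions of $Y$ given $X=j$. Since $F_1<F_0$, the function $q_1-q_0$ is positive and continuous. As $y\to\infty$,
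$$1-F_j(y)\sim P(W=B/2\mid X=j)\,P(\eta>y-B/2).$$
The two prefactors have ratio $\Gamma$, and the normal hazard is asymptotic to $y/\sigma^2$. Consequently,
$$q_1(p)-q_0(p)\sim\frac{\sigma\log\Gamma}{\sqrt{2\log\{1/(1-p)\}}}\qquad(p\to1).$$
The lower tail is symmetric. Thus the infimum $d_n$ of $q_1-q_0$ over $I_n=[1/(n\log n),1-1/(n\log n)]$ is asymptotic to $\sigma\log\Gamma/\sqrt{2\log n}$.

The variables $U_i=F_{X_i}(Y_i)$ are uniform and independent of the exposures. Let $V_j(p)$ be their sample quantile function in group $j$. Then
$$\hat\theta_\Pi=\int\{q_1(V_1)-q_0(V_0)\}\,d\Pi .$$
The pair $(V_0,V_1)$ is exchangeable, so $\theta^*=\int\{q_1(V_0)-q_0(V_1)\}\,d\Pi$ has the same law. With probability tending to one, both groups are nonempty and every $U_i$ lies in $I_n$. On that event $\hat\theta_\Pi+\theta^*\ge2d_n$. Hence $2P(\hat\theta_\Pi\ge d_n)\ge1-o(1)$. ∎

### B.5 Proof of Lemma 2

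*Construction.* Choose $b\in(0,\kappa/2)$ with $\arcsin\{1/(1+2b)\}>(1-\gamma/2)\pi/2$. By (3), for a sufficiently small $h>0$ the function
$$y\mapsto\operatorname{Re}E(y+\mathrm ih-\Upsilon)^{-1}$$
exceeds $(1-\gamma/2)\pi/2$ on $[b/2,1+2b]$. Its supremum norm on $\mathbb R$ is strictly less than $\pi/2$.

Replace the law of $\Upsilon$ by the uniform law on its quantiles $s_1,\dots,s_m$ at the levels $(j-1/2)/m$. The integrands are uniformly Lipschitz in $\Upsilon$, so both inequalities persist for a large fixed $m$. Put
$$Q(y)=\prod_{j=1}^m\{(y-s_j)^2+h^2\},\qquad\Phi=\{Q/Q(0)\}^{\lfloor\Lambda/(\pi m)\rfloor},\qquad\varphi_\pm(y)=\Phi(y\pm b).$$
The degree is at most $2\Lambda/\pi$, and $Q'/Q=2\sum_j\operatorname{Re}(y+\mathrm ih-s_j)^{-1}$. For large $\Lambda$, the even function $u=\log\Phi$ therefore satisfies
$$u(0)=0,\qquad|u'|\le\Lambda\ \text{ on }\mathbb R,\qquad u'\ge(1-\gamma)\Lambda\ \text{ on }[b/2,1+2b].$$
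Since $|s_j|\le1$, we also have $u'>0$ on $[b/2,\infty)$ and $u'\ge c\Lambda$ on $[b/2,1+C_0+b]$. In particular, $\Phi\ge e^{-\Lambda b/2}$. The coefficient bound holds because $Q$ is fixed. This proves (a).

*A pointwise inequality.* We first note that
$$u(t+b)-u(t-b)\ge c\Lambda\qquad(b/2\le t\le1+C_0).\tag{9}$$
For $t\ge3b/2$, integrate the lower bound on $u'$. For smaller $t$, use $u(t+b)\ge u(b/2)+(1-\gamma)\Lambda b$ and $u(t-b)\le u(b/2)+\Lambda b/2$.

Suppose that (b) fails. After reflecting $V$ if necessary, we have $D>D_0=\log G/\{(1-2\gamma)\Lambda\}$. Put $G_1=e^{(1-\gamma)\Lambda D_0}$, a constant larger than $G$. For $|y|\le1$,
$$\varphi_+(y)\le G_1^{-1}\varphi_+(y+D)+e^{-c\Lambda}\varphi_-(y),$$
$$\varphi_-(y+D)\le G_1^{-1}\varphi_-(y)+e^{-c\Lambda}\varphi_+(y+D).$$
In the first line, the first term on the right suffices if $y\ge-b/2$. Indeed, $u'\ge(1-\gamma)\Lambda$ on $[y+b,y+b+D_0]$, and $u$ increases afterwards. If $y<-b/2$, the second term suffices by (9). The second line follows in the same way, according to whether $y+D\le b/2$ or $y+D>b/2$.

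*Conclusion.* Let $I=E\{\varphi_+(V)+\varphi_-(V+D)\}$. Add the two inequalities on $\{|V|\le1\}$, and use $\Phi(y)\le e^{\Lambda|y|}$ on the complement. By (2),
$$I\le(G_1^{-1}+e^{-c\Lambda})\,G\,I+2e^{-(\kappa-b)\Lambda}.$$
Since $I\ge2e^{-\Lambda b/2}$ and $b<\kappa/2$, the last term is $o(I)$. This contradicts $G<G_1$ for large $\Lambda$. ∎

### B.6 Proof of Theorem 2

Put $\omega=C_fh_n^s=o\{(\log n)^{-2}\}$, and note that $r_n\ge c/\log n$. Outside an event of probability $o(r_n)$, each group has at least $cnh_n^d$ members. We condition on the group memberships. The laws of $W$ in the two groups are mixtures of its conditional laws. They therefore satisfy Assumption 2 and agree within a factor $\Gamma$. The same overlap holds for $\epsilon$.

**Rows 1–2.** Let $\hat F_j$ be the empirical distribution function of the errors in group $j$, and let $\Psi$ be the distribution function of $\Pi_n$. The integral $\int\hat F_j^{-1}d\Pi_n$ is the mean of the distribution $\Psi\circ\hat F_j$. Hence
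$$|\hat\theta_{\Pi_n}-\theta|\le2\omega+\int|\Psi(\hat F_0(y))-\Psi(\hat F_1(y))|\,dy.\tag{10}$$

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For $m$ independent observations it gives, with probability at least $1-1/m$,
$$|\sqrt{P_m(I)}-\sqrt{P(I)}|\le C\sqrt{\log m/m}$$
for all half-lines $I$. For our group sizes the right side is $o(\sqrt{\tau_0})$. Thus $\max(\hat F_0,\tau_0)$ and $\max(\hat F_1,\tau_0)$ agree within a factor $\Gamma+o(1)$, uniformly in $y$. The same is true with $1-\hat F_j$ in place of $\hat F_j$.

Let $\langle p\rangle$ denote $p$ truncated to $[\tau_0,\tau_1]$. Then
$$\Psi(p)=\frac12+\frac{\log\langle p\rangle-\log\langle1-p\rangle}{2\log(\tau_1/\tau_0)}.$$
Each logarithm in the numerator differs between the groups by at most $\log\Gamma+o(1)$. For large $n$ they cannot both differ at the same $y$. If the first does, then both $\hat F_j(y)\le2\Gamma\tau_1$, so both $1-\hat F_j(y)>\tau_1$.

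The integrand in (10) vanishes for $|y|>\max_i|\epsilon_i|$, and $\log(\tau_1/\tau_0)\sim\log n$. It follows that
$$|\hat\theta_{\Pi_n}-\theta|\le2\omega+\{1+o(1)\}\frac{\log\Gamma}{\log n}\max_i|\epsilon_i| .$$
With probability $1-O\{(\log n)^{-2}\}$, we have $\max_i|W_i|\le(\log n+2\log\log n)^{1/a}$. In row 2, with probability at least $1-1/n$, we also have $\max_i|\eta_i|\le C\sqrt{\log n}=o\{(\log n)^{1/a}\}$. This proves the claim in rows 1–2.

**Rows 3–5.** On the segment $[-z_n,z_n]$ we have $E(|e^{zY}|^2\mid X)\le e^{CL_n}$. Hence
$$E\|\hat M_j-M_j\|_n\le C(nh_n^d)^{-1/2}e^{CL_n}=o(r_n\varepsilon_n).$$
By Markov's inequality, the true structure is feasible with probability $1-o(r_n)$. It remains to show that any two feasible structures satisfy
$$|\theta-\theta'|\le\{2+o(1)\}r_n,\tag{11}$$
since their midpoint then has the asserted accuracy. All estimates below are uniform over such pairs.

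*Step 1: notation.* Put $\Delta=\theta-\theta'$ and $\xi_j=f_0(x_j)$. Let $T_j$ have the law of $W+f_0(X)-\xi_j$ in group $j$, and let $\chi(z)=Ee^{z\eta}$. Then
$$M_j(z)=e^{z\xi_j}\chi(z)\,Ee^{zT_j}.$$
Primes refer to the second structure, and we take $T_0,T_1,T_0',T_1'$ independent.

Fix $\gamma\in(0,1/4)$ and set
$$\Lambda_*=(1-2\gamma)\Lambda_n,\quad R=\Lambda_*^{1/a},\quad\lambda=\Lambda_*/R,\quad\rho=J(1+\gamma)R,\quad\Lambda=\lambda\rho .$$
Then $2\Lambda/\pi\le(1-\gamma)K$. Suppose that $\phi>0$ has a $\lambda$-Lipschitz logarithm and that $S$ is independent of $T_0,T_1$. Overlap gives
$$E\phi(T_j+S)\le\Gamma e^{2\lambda\omega}\,E\phi(T_{1-j}+S),\qquad j=0,1.\tag{12}$$
The same holds for the primed variables, and $\lambda\omega\to0$.

*Step 2: removing the noise.* Write $A\approx A'$ if the function $H(z)=Ee^{zA}-Ee^{zA'}$ satisfies $\|H\|_n\le n^{-1/2+o(1)}$. Feasibility gives $\|M_j-M_j'\|_n\le2\varepsilon_n$.

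On $[-z_n,z_n]$, the quantities $|M_j|$, $|e^{\pm z\xi_j}|$ and $1/|\chi|$ are at most $n^{o(1)}$. For $\chi$, Jensen's inequality gives $\chi(z)\ge e^{-|z|E|\eta|}$ in rows 3–4. In row 5, $\operatorname{Re}\chi\ge\frac34\cos1-\frac14>\frac18$.

In rows 4–5, divide $M_1M_0'-M_0M_1'$ by $\chi\chi'e^{z(\xi_0+\xi_1')}$. This gives
$$T_1+T_0'+\Delta\approx T_0+T_1'.\tag{13}$$

In row 3, label the structures so that the primed noise has the larger variance. Let $N$ be an independent normal variable with mean $\xi_0'-\xi_0$ and variance equal to the difference of the noise variances. Divide $M_1-M_1'$ by $\chi e^{z(\xi_1-\Delta)}$ and $M_0-M_0'$ by $\chi e^{z\xi_0}$. This gives
$$T_1+\Delta\approx T_1'+N,\qquad T_0\approx T_0'+N.\tag{14}$$

*Step 3: moments.* For each pair in (13)–(14), $H$ is entire, and $\sup_{|z|\le r|z_n|}|H(z)|\le n^{o(1)}$ for every fixed $r$. In rows 3–4 this holds because the variables are uniformly sub-Gaussian and $z_n^2=o(\log n)$. In row 5 it holds because $a>1$ and $z_n$ is fixed.

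Write $H(z_n(v+v^{-1})/2)=\sum_{l\in\mathbb Z}c_lv^l$, where $c_l=c_{-l}$. Cauchy's formula on $|v|=1$ and on $|v|=r$ gives
$$|c_l|\le n^{-1/2+o(1)},\qquad|c_l|\le r^{-|l|}n^{o(1)} .$$
For $t\in(0,1)$, choose $r=6^{1/t}$ and take a weighted geometric mean. This gives $|c_l|\le6^{-|l|}n^{-(1-t)/2+o(1)}$. Now sum the series on $|v|=3$. The image of that circle is an ellipse enclosing the disc $|z|\le|z_n|$. Since $t$ is arbitrary, $|H|\le n^{-1/2+o(1)}$ on this disc.

We have $\log\{K/(\rho|z_n|)\}=\{\beta+o(1)\}\log\log n$. For $l\le(1-\gamma)K$, Cauchy's estimate therefore yields
$$|E(A/\rho)^l-E(A'/\rho)^l|\le n^{-1/2+o(1)}\Big(\frac K{\rho|z_n|}\Big)^{(1-\gamma)K}=n^{-\gamma/2+o(1)}.\tag{15}$$

*Step 4: the tail condition.* Let $Z=T_1$ in row 3 and $Z=T_1+T_0'$ in rows 4–5. We apply Lemma 2 with $V=Z/\rho$ and $D=\Delta/\rho$. The number $D$ is bounded because $|\Delta|\le4C_f$. If $a=\infty$, then $|V|\le1$ for large $n$, so the first condition in (2) holds.

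Suppose that $a<\infty$. Then $Z$ is within $J\omega$ of a sum $Z_0$ of $J$ independent variables satisfying Assumption 2. By convexity, $E\exp(\alpha J|Z_0/J|^a)\le C$ for each fixed $\alpha\in(0,1)$. Choose $\alpha$ and $\kappa$ in $(0,1)$ so that $\alpha(1+\gamma/2)^{a-1}=1+3\kappa$.

On $\{|Z|>\rho\}$ we have $|Z_0|/J\ge(1+\gamma/2)R$ for large $n$. Since $R^{a-1}=\lambda$, it follows that $\alpha J|Z_0/J|^a\ge(1+3\kappa)\lambda|Z_0|$ there. Hence
$$E[e^{\lambda|Z|}1\{|Z|>\rho\}]\le Ce^{-3\kappa\Lambda}.$$
Also $\lambda|\Delta|=o(\Lambda)$, because $\rho\to\infty$. The first condition in (2) follows.

*Step 5: the ratio condition.* Take $G=(1+\gamma)\Gamma^2$ in Lemma 2 and let $\phi(y)=\varphi_\pm(y/\rho)$. Since $e^{C\Lambda}=n^{o(1)}$, Lemma 2(a) and (15) give $E\phi(A)=\{1+o(1)\}E\phi(A')$ for each pair in (13)–(14). Inequality (12) also applies to $\phi$.

In row 3, follow the chain
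$$T_1+\Delta,\qquad T_1'+N,\qquad T_0'+N,\qquad T_0,\qquad T_1 .$$
In rows 4–5, follow the chain
$$T_1+T_0'+\Delta,\qquad T_0+T_1',\qquad T_0+T_0',\qquad T_1+T_0' .$$
Each chain uses (12) twice, and every other step changes the expectation of $\phi$ by a factor $1+o(1)$. Thus $E\phi(Z+\Delta)/E\phi(Z)\in[G^{-1},G]$ for large $n$.

Lemma 2 now gives $|\Delta|\le\log G/\{(1-2\gamma)\lambda\}$. Since $\gamma$ is arbitrary, this proves (11). ∎

### B.7 Proof of Theorem 3

Put $c_d=\sqrt{d/(2d+2)}$. Jung's theorem states that a set of diameter $D$ in $\mathbb R^d$ lies in a ball of radius $c_dD$.

*Upper bound.* Choose a finite set $\mathcal N$ of unit vectors with $\max_{x\in\mathcal N}|x^{\mathrm T}v|\ge(1-\gamma)|v|$ for all $v$. Let $\hat\theta_x$ be the estimator in Theorem 2 of $f_0(x)-f_0(-x)$. Consider the set
$$\{\vartheta:\ |\vartheta|\le C_f,\ \ |2x^{\mathrm T}\vartheta-\hat\theta_x|\le(1+\gamma)r_n\ \text{ for all }x\in\mathcal N\}.$$
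It contains $\theta_0$ with probability $1-o(r_n)$, and its diameter is at most $(1+\gamma)r_n/(1-\gamma)$. Estimate $\theta_0$ by the centre of its smallest enclosing ball, or by zero if the set is empty. Jung's theorem gives the upper bound on letting $\gamma\to0$.

*Lower bound.* For $d=1$, use the construction of Section B.2 with $\psi(x)=(1+x)/2$ on $\mathcal X$. The two slopes are $\pm R\delta/2$, and $c_1=1/2$.

For general $d$ in rows 1–3, let $\vartheta_0,\dots,\vartheta_d$ be the vertices of a regular simplex centred at zero with side $R\delta$. Put
$$m(x)=\min_ix^{\mathrm T}\vartheta_i,\qquad t_i(x)=\{x^{\mathrm T}\vartheta_i-m(x)\}/R\in[0,\delta].$$
In structure $i$, take $f_0(x)=x^{\mathrm T}\vartheta_i$ and $W/R\mid X=x\sim\mu_{t_i(x)}$, with the noise of Section B.2. These structures belong to the model by the argument given there.

Given $X=x$, the variable $\{Y-\eta-m(x)\}/R$ has law $S_{t_i(x)}\mu_{t_i(x)}$. In rows 1–2, these laws are within $o(1/n)$ of each other in total variation. In row 3 they share their first $k$ moments, so (8) applies. Hence all pairwise total variation distances between the $d+1$ samples tend to zero.

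By convexity and symmetry, the average distance from a point to the vertices is smallest at the centre, where it equals $c_dR\delta$. The average risk of any estimator is therefore at least $\{1-o(1)\}c_dR\delta$. Letting $\gamma\to0$ completes the proof. ∎
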